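\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}(\mathbb{Q}\,\|\,\mathbb{P})}

\title{A Rounding Proof of the PAC-Bayesian Domain Adaptation Bound\\ for Multiclass Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiclass adaptation bound of Sicilia, Atwell, Alikhani and Hwang is easy to state, yet its complexity term comes from a delicate estimate of Maurer, which uses Stirling's formula and a Beta integral and needs a separate check for small samples. We give a self-contained proof that avoids this estimate. Its main step is to round the generalization gap to the nearest multiple of $1/\sqrt m$, where $m$ is the size of the target sample. The proof takes about a page, treats all $m\ge1$ together, and gives a slightly smaller constant than the original statement. Finally, we recover the flatness bounds of the same authors from the same argument.
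\end{abstract}

\section{Introduction}

Unsupervised domain adaptation asks a learner to do well on a target distribution after seeing labels only from a source distribution. For multiclass learners, \citet{sicilia} bound the target risk of a Gibbs predictor by its empirical source risk, an adaptability term, a divergence, and a PAC-Bayesian complexity term (Thm.~\ref{thm:source}). The first three terms come from the triangle inequality. The analytic work is all in the fourth, which they import from \citet{maurer}. A simpler proof of their theorem must therefore simplify the imported part, and it must do so without weakening any constant.

In this paper, we give such a proof (Thm.~\ref{thm:main}). The complexity term controls the \emph{square} of a generalization gap, whereas elementary exponential moment bounds control \emph{linear} functions of that gap. We bridge the two by replacing a parabola with its tangent lines at the integers. About $\sqrt m$ tangents are needed, and using the nearest one costs at most $1/2$. Together, these costs fit inside the term $\ln\sqrt{4m}$ of the original bound. The only inequalities we use without proof are those of Markov and Jensen. To conclude, we observe that the flatness bounds of \citet{sicilia} follow as well (Cor.~\ref{cor:flat}).

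\section{Background}

\subsection{Notation and Assumptions}

We keep the setting of \citet{sicilia}. Let $\mathcal Y$ be a finite set of labels and $\cH\subseteq\mathcal Y^{\mathcal X}$ a hypothesis class. Given distributions $\mathbb D$ on $\mathcal X\times\mathcal Y$ and $\bQ$ on $\cH$, the risk and the Gibbs risk are
\[
\R_{\mathbb D}(h)=\mathbf{Pr}_{(X,Y)\sim\mathbb D}(h(X)\ne Y),
\qquad
\R_{\mathbb D}(\bQ)=\E_{H\sim\bQ}[\R_{\mathbb D}(H)].
\]
The source sample is $S\sim\mathbb S^n$ and the target sample is $T\sim\bT^m$, with $n,m\ge1$. The learner does not see the labels of $T$. A sample is identified with its empirical distribution, and a subscript $X$ indicates the marginal on $\mathcal X$. For $\cC\subseteq\{0,1\}^{\mathcal X}$, the divergence and the adaptability are
\[
\dv_{\cC}(S_X,T_X)=\sup_{\varphi\in\cC}\big|\E_{S_X}[\varphi]-\E_{T_X}[\varphi]\big|,
\qquad
\tilde\lambda_{S,T}=\min_{\eta\in\cH}\{\R_S(\eta)+\R_T(\eta)\}.
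\]
The minimum is attained because empirical risks take finitely many values. The relevant classes are
\[
h\Delta\cH=\{x\mapsto 1[h(x)\ne h'(x)] : h'\in\cH\},
\qquad
\cH\Delta\cH=\bigcup\nolimits_{h\in\cH}h\Delta\cH .
\]
We assume that $(h,x)\mapsto h(x)$ is measurable and that the expectations in the statements are defined. We set $\KL=\E_{\bQ}[\ln(d\bQ/d\bP)]$ if $\bQ\ll\bP$, and $\KL=\infty$ otherwise. A guarantee with confidence $1-\delta$ is empty when $\delta\ge1$, so we take $\delta\in(0,1)$.

\subsection{The Adaptation Bound and Some Existing Proofs}

\begin{theorem}[{\citealp[Thm.~2]{sicilia}}]\label{thm:source}
Fix a prior $\bP$ on $\cH$ and $\delta\in(0,1)$. Let $\cC_h=h\Delta\cH$ for all $h$, or let $\cC_h=\cH\Delta\cH$ for all $h$. With probability at least $1-\delta$, every distribution $\bQ$ on $\cH$ satisfies
\[
\R_{\bT}(\bQ)\le\tilde\lambda_{S,T}+\R_S(\bQ)+\E_{H\sim\bQ}[\dv_{\cC_H}(S_X,T_X)]
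+\sqrt{\frac{\KL+\ln\sqrt{4m}-\ln\delta}{2m}} .
\]
\end{theorem}

The last term bounds $\R_{\bT}(\bQ)-\R_T(\bQ)$ in the form introduced by \citet{mcallester}. We review the known routes to a term of this form, for comparison later.

\paragraph{Moments of the Binary KL-Divergence}
The original proof applies Pinsker's inequality to Thm.~5 of \citet{maurer}. That theorem combines the joint convexity of the binary divergence $\mathrm{kl}$ with the estimate
\begin{equation}\label{eq:maurer}
\E_T\big[e^{m\,\mathrm{kl}(\R_T(h)\,\|\,\R_{\bT}(h))}\big]
\le\sum_{j=0}^m\binom mj\Big(\frac jm\Big)^j\Big(1-\frac jm\Big)^{m-j}
\le e^{1/(12m)}\sqrt{\frac{\pi m}2}+2 .
\end{equation}
The second inequality uses Stirling's formula with explicit error terms, followed by a comparison of a Riemann sum with $\int_0^1(t(1-t))^{-1/2}\,dt$. The right side is at most $\sqrt{4m}$ for $m\ge8$. Smaller $m$ were checked numerically by \citet[Lemma~19]{germain15}.

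\paragraph{Coin-Betting}
\citet{jang} obtain a time-uniform version of Maurer's theorem with the constant $\sqrt\pi\,\Gamma(m+1)/\Gamma(m+\frac12)$. This also suffices for Thm.~\ref{thm:source}. It rests on the regret bound of a betting algorithm, after which one relaxes the optimal log-wealth to $\mathrm{kl}$ and again applies Pinsker's inequality.

\paragraph{Moments of the Squared Gap}
For $g=\R_{\bT}(h)-\R_T(h)$ and $a\in[0,1)$, Hoeffding's lemma and a Gaussian integral give $\E[e^{2amg^2}]\le(1-a)^{-1/2}$ \citep[Thm.~2.6]{wainwright}. \citet{hellstrom} use this for PAC-Bayes bounds, and \citet{chugg} use a related Gaussian mixture. This route is short, but it gives the denominator $2am$ in place of $2m$. If one restores the denominator using $g^2\le1$, the constant becomes $e^{2m(1-a)}(1-a)^{-1/2}$. Its minimum over $a$ is $\sqrt{4em}$, which is too large for Thm.~\ref{thm:source}.

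\paragraph{Grids of Temperatures}
The work closest to ours starts from the linear bound of \citet{catoni}, which has a free temperature parameter, and takes a union bound over a grid of temperatures. Grids in PAC-Bayes go back to \citet{langford}; see also \citet{seldin}, \citet{vanerven}, and the discretization of events by \citet{rodriguez}. \citet[Section~2.1.4]{alquier} describes the two usual choices. The arithmetic grid $\{1,\dots,m\}$ costs $\ln m$, and a geometric grid costs a multiplicative constant. Neither yields the complexity term of Thm.~\ref{thm:source}.

\subsection{Other Related Works}

Our passage from source to target is the triangle inequality argument of \citet{bendavid}. Applying it directly to the two samples is the idea of \citet{sicilia}, and we claim nothing new in that step. Model-dependent divergences were studied earlier by \citet{kuroki} and \citet{zhang}, and PAC-Bayesian adaptation of binary learners by \citet{germain20}. We also use the lemma of \citet{hoeffding} and the change of measure of \citet{donsker}. Both are proved where they are needed.

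\section{Proposed Proof}

In this section, we state the bound that our argument produces, explain the idea, and compare it with the routes above. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{An Adaptation Bound by Rounding}

\begin{theorem}\label{thm:main}
Take $\bP$, $\delta$ and $\cC_h$ as in Thm.~\ref{thm:source}. Let $K$ be the integer nearest to $\sqrt m$, and set
\[
\varepsilon(\bQ)=\sqrt{\frac{\KL+\ln(\sqrt e\,K)-\ln\delta}{2m}} .
\]
With probability at least $1-\delta$, every distribution $\bQ$ on $\cH$ satisfies
\begin{equation}\label{eq:main}
\R_{\bT}(\bQ)\le\tilde\lambda_{S,T}+\R_S(\bQ)+\E_{H\sim\bQ}[\dv_{\cC_H}(S_X,T_X)]+\varepsilon(\bQ).
\end{equation}
Moreover, $\sqrt e\,K<\sqrt{4m}$ for every $m\ge1$. In particular, Thm.~\ref{thm:source} holds.
\end{theorem}

\paragraph{Summary of Approach}
Write $v=\sqrt m\,(\R_{\bT}(\bQ)-\R_T(\bQ))$. We want to bound $2v^2$ when $v$ is positive. For a fixed $k$, the argument behind Catoni's linear bound controls $4kv-2k^2$, which is the tangent to the parabola $2v^2$ at $k$:
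\[
4kv-2k^2=2v^2-2(v-k)^2 .
\]
Taking $k$ to be the integer nearest to $v$ loses at most $1/2$. Since $v\le\sqrt m$, only $k=1,\dots,K$ are needed, and controlling all of them costs $\ln K$. In the language of grids, we use the temperatures $4k\sqrt m$ and choose among them by rounding the gap itself. This choice of grid is our contribution. It makes the loss additive, and small enough for the stated constant.

\paragraph{Comparison to Existing Proofs}
Table~\ref{tab:compare} lists what each proof needs once its citations are unfolded. Pinsker's inequality for Bernoulli distributions and Hoeffding's lemma for Bernoulli variables both come from $q(1-q)\le1/4$, so exchanging them adds no work. The saving is that Eq.~\eqref{eq:maurer}, with everything used to prove it, is replaced by rounding. Unlike the betting route, we need no regret bound. Unlike the squared-gap route, we evaluate no integral and we reach the full constant.

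\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Thm.~\ref{thm:source}. Both also use Markov's inequality, a change of measure, and the triangle inequality.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Task & Original proof, via Maurer & This proof\\
\midrule
Quadratic estimate & Pinsker's inequality & Hoeffding's lemma\\
Averaging over $\bQ$ & joint convexity of $\mathrm{kl}$ & linearity\\
The factor $\sqrt m$ & binomial sum, Stirling, Beta integral & rounding to $\{1,\dots,K\}$\\
The constant $\sqrt{4m}$ & estimate for $m\ge8$, computation for $m\le7$ & $(K-2)^2\ge0$ and $e<3$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Recovering the Bounds for Flat Predictors}

\citet{sicilia} also give bounds in which the divergence is evaluated at a single summary $\mu$ of $\bQ$. These need no further probabilistic argument.

\begin{corollary}\label{cor:flat}
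In the setting of Thm.~\ref{thm:main}, the following holds with probability at least $1-\delta$. For all $\bQ$ and all $\mu\in\cH$ with $|\R_S(\bQ)-\R_S(\mu)|\le\rho_S$ and $|\R_T(\bQ)-\R_T(\mu)|\le\rho_T$,
\[
\R_{\bT}(\bQ)\le\rho_S+\rho_T+\tilde\lambda_{S,T}+\R_S(\bQ)+\dv_{\cC_\mu}(S_X,T_X)+\varepsilon(\bQ).
\]
Here $\tilde\lambda_{S,T}$ and $\cC_\mu$ may both be formed from any class $\mathcal G\ni\mu$ in place of $\cH$.
\end{corollary}

The choice $\mathcal G=\cH$ gives their Thm.~6. If each $h=c_h\circ f_h$ is a classifier composed with a feature extractor, the choice $\mathcal G=\{c_g\circ f_\mu:g\in\cH\}$ gives their Cor.~1.

\section{Conclusion}

We proved the multiclass adaptation bound of \citet{sicilia} from first principles, for both divergences and all sample sizes. The term $\ln\sqrt{4m}$ turns out to cover the cost of choosing among about $\sqrt m$ tangents to a parabola. We note two limits on the scope of the argument.

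\paragraph{Stronger Intermediate Bounds}
We do not reprove Maurer's theorem, which says more than Thm.~\ref{thm:source} requires. It controls $\mathrm{kl}$, and hence both signs of the gap on a single event. Our argument handles the opposite sign by symmetry, but handling both signs together replaces $K$ by $2K$.

\paragraph{Best Constants}
Our constant $\sqrt e\,K$ is asymptotically about $1.65\sqrt m$, compared with $2\sqrt m$ in Thm.~\ref{thm:source}. For large $m$, the right side of Eq.~\eqref{eq:maurer} is smaller still, so we do not claim the best known constant.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Theorem~\ref{thm:main}}

\subsubsection{Notation}
By the integer nearest to $x$ we mean $\lceil x-\frac12\rceil$. It is nondecreasing in $x$, lies within $\frac12$ of $x$, and is at least $1$ when $x>\frac12$. Define
\[
u(h)=\sqrt m\,\big(\R_{\bT}(h)-\R_T(h)\big),
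\qquad
Z=\sum_{k=1}^K\E_{H\sim\bP}\big[e^{4k\,u(H)-2k^2}\big].
\]
The random variable $Z$ depends on $T$ and does not involve $\bQ$.

\subsubsection{Proof}
\begin{proof}
\emph{Step 1: one event.}
Fix $h$ and let $p=\R_{\bT}(h)$. The errors $B_1,\dots,B_m$ of $h$ on $T$ are independent Bernoulli($p$) variables. The function
\[
\psi(t)=\ln\E[e^{t(p-B_1)}]=tp+\ln(1-p+pe^{-t})
\]
has $\psi(0)=\psi'(0)=0$ and $\psi''(t)=q(1-q)\le\frac14$, where $q=pe^{-t}/(1-p+pe^{-t})$. Hence $\psi(t)\le t^2/8$, and independence gives
\[
\E_T\big[e^{4k\,u(h)}\big]=e^{m\psi(4k/\sqrt m)}\le e^{2k^2}.
\]
Averaging over $\bP$ and summing over $k$ shows that $\E_T[Z]\le K$. By Markov's inequality, $Z\le K/\delta$ with probability at least $1-\delta$. We work on this event from now on.

\medskip\noindent
\emph{Step 2: rounding.}
We claim that every $\bQ$ satisfies
\begin{equation}\label{eq:gap}
\R_{\bT}(\bQ)\le\R_T(\bQ)+\varepsilon(\bQ).
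\end{equation}
In terms of $v=\E_{H\sim\bQ}[u(H)]$, the claim reads
\[
v\le\sqrt{\tfrac12\big(\KL+\ln(K/\delta)+\tfrac12\big)} .
\]
The right side is at least $\frac12$, so we may assume $v>\frac12$. We may also assume $\KL<\infty$, and we write $r=d\bQ/d\bP$. Let $k$ be the integer nearest to $v$. Since $\frac12<v\le\sqrt m$, we have $1\le k\le K$. Then
\begin{align*}
2v^2-\tfrac12-\KL
&\le 4kv-2k^2-\KL &&\text{(as $2(v-k)^2\le\tfrac12$)}\\
&=\E_{H\sim\bQ}\big[\ln\big(e^{4k\,u(H)-2k^2}/r(H)\big)\big] &&\text{(linearity)}\\
&\le\ln\E_{H\sim\bQ}\big[e^{4k\,u(H)-2k^2}/r(H)\big] &&\text{(Jensen's inequality)}\\
&\le\ln Z\le\ln(K/\delta) &&\text{($\E_{\bQ}[f/r]\le\E_{\bP}[f]$ for $f\ge0$).}
\end{align*}
This proves Eq.~\eqref{eq:gap}.

\medskip\noindent
\emph{Step 3: from $T$ to $S$.}
Let $\eta$ attain $\tilde\lambda_{S,T}$. For $h\in\cH$, the function $\varphi(x)=1[h(x)\ne\eta(x)]$ belongs to $\cC_h$ under either choice of $\cC_h$. Since $1[y\ne y']$ is a metric on $\mathcal Y$,
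\begin{equation}\label{eq:transfer}
\begin{aligned}
\R_T(h)&\le\R_T(\eta)+\E_{T_X}[\varphi]\\
&\le\R_T(\eta)+\E_{S_X}[\varphi]+\dv_{\cC_h}(S_X,T_X)\\
&\le\R_T(\eta)+\R_S(\eta)+\R_S(h)+\dv_{\cC_h}(S_X,T_X).
\end{aligned}
\end{equation}
Averaging over $h\sim\bQ$ and substituting into Eq.~\eqref{eq:gap} gives Eq.~\eqref{eq:main}.

\medskip\noindent
\emph{Step 4: the constant.}
The integer $m$ is at least $(K-\frac12)^2=K^2-K+\frac14$, so $m\ge K^2-K+1$. Therefore
\[
4m\ge3K^2+(K-2)^2>eK^2. \qedhere
\]
\end{proof}

\subsection{Corollary~\ref{cor:flat}}
The deduction follows \citet{sicilia}, with Eq.~\eqref{eq:gap} in place of Maurer's bound.
\begin{proof}
Eq.~\eqref{eq:transfer} is deterministic and holds for any class containing $h$, so we may apply it to $\mu\in\mathcal G$. On the event of Step 1,
\begin{align*}
\R_{\bT}(\bQ)-\varepsilon(\bQ)\le\R_T(\bQ)
&\le\rho_T+\R_T(\mu)\\
&\le\rho_T+\tilde\lambda_{S,T}+\R_S(\mu)+\dv_{\cC_\mu}(S_X,T_X).
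\end{align*}
Substituting $\R_S(\mu)\le\R_S(\bQ)+\rho_S$ completes the proof.
\end{proof}

\end{document}
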